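# A short verification of feedback equilibria in linear-quadratic mean-field-type difference games with coupled affine inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we give a short proof of the equilibrium theorem of Mohapatra and Reddy for scalar, finite-horizon, linear-quadratic mean-field-type difference games with uncorrelated noise and affine inequality constraints on the means. We measure a player's action from the candidate feedback law, and the proof reduces to reading off the coefficients of one quadratic expression. The equilibrium property requires two curvature coefficients to be non-negative, where the original proof needs them to be positive. An example shows that this condition cannot be omitted, and that it does not follow from the printed assumptions when players put negative weights on each other's actions.

## I. Introduction

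In a mean-field-type dynamic game, finitely many players steer a random state, and the dynamics and costs depend on the laws of the state and actions. The linear-quadratic case models players who care about both means and variances; see [2] for engineering applications. Such games are often solved by the direct method, that is, by completion of squares [3], after each variable is split into its mean and fluctuation, as in [4].

Mohapatra and Reddy [1] added coupled affine inequality constraints on the means. Their main result, [1, Theorem 1], constructs an equilibrium from multipliers that satisfy a complementarity condition. Its proof has five steps. It expands the cost in the deviating player's action, introduces nine auxiliary coefficient sequences, and completes two squares. Four separate calculations then show that the remainders vanish. Later work on these constraints treats deterministic open-loop equilibria, over a finite horizon [5], again by completion of squares, and over an infinite horizon [6]. We know of no other proof of [1, Theorem 1].

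This note expands the cost in the *difference* between the player's action and the action prescribed at the current state. One stage of the problem is then a combination of nine monomials. The seven equations of the theorem evaluate seven of the coefficients, and the other two multiply squares. Both completions of squares, seven of the auxiliary sequences and the four remainders disappear, and no division occurs. The proof uses no outside result.

The ingredients are known. Comparing an action with a reference policy along the deviating trajectory is the idea of the performance difference lemma [7], which was applied to linear-quadratic control in [8]; see [9] for the mean-field setting. Writing a control as a feedback term plus an offset is also standard in closed-loop games [10]. The unconstrained recursions are classical [11, Corollary 6.1], as is the use of multipliers to certify optimality [12]. The quadratic functional, the final cost identity and the concluding sign argument are those of [1]. Our contribution is the shorter route to that identity.

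One correction to [1] is needed. Its proof uses the positivity of two coefficients, and [1, Remark 3] offers this positivity as the general hypothesis of the theorem. We prove the theorem in that general form, with non-negativity in place of positivity. The printed Assumption 1 of [1] implies this hypothesis when the weights on the other players' actions are non-negative. For arbitrary weights the printed statement is false.

We describe the game in Section II and prove the theorem in Section III. Section IV deduces the linear complementarity formulation. Section V contains the counterexample, and Section VI concludes.

*Notation:* A prime denotes transposition. For a square-integrable random variable $X$ we put $\tilde X:=X-\mathbb E[X]$. A hat denotes the sum of a coefficient and its barred companion: $\hat a=a+\bar a$, $\hat b=b+\bar b$, $\hat q=q+\bar q$ and $\hat r=r+\bar r$. Sums over $j$ run over all players unless restricted. Vector inequalities are componentwise, and $0\le y\perp z\ge0$ means $y\ge 0$, $z\ge0$ and $y'z=0$.

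## II. Preliminaries

In this section we recall the game of [1]. The players are $i\in\mathsf N=\{1,\dots,N\}$, and they act at the stages $k\in\mathsf K_l=\{0,\dots,K-1\}$. The scalar state follows

$$x_{k+1}=a_kx_k+\bar a_k\mathbb E[x_k]+\sum_j\big(b_k^ju_k^j+\bar b_k^j\mathbb E[u_k^j]\big)+c_k+\sigma_kw_k. \tag{1a}$$

Player $i$ chooses a strategy $\mathsf u^i=(u_k^i)_{k\in\mathsf K_l}$ subject to

$$g_k^i:=\bar m_k^i\mathbb E[x_k]+\sum_j\bar n_k^{ij}\mathbb E[u_k^j]+p_k^i\ge0,\qquad k\in\mathsf K_l, \tag{1b}$$

and minimizes the expectation of

$$J^i=\tfrac12\sum_{k=0}^K\big(q_k^ix_k^2+\bar q_k^i\mathbb E[x_k]^2\big)+\tfrac12\sum_{k\in\mathsf K_l}\sum_j\big(r_k^{ij}(u_k^j)^2+\bar r_k^{ij}\mathbb E[u_k^j]^2\big). \tag{1c}$$

Here $\bar m_k^i,\bar n_k^{ij},p_k^i\in\mathbb R^{s_i}$, and all other coefficients are real numbers.

**Assumption 1.** The variables $x_0,w_0,\dots,w_{K-1}$ are square-integrable and pairwise uncorrelated, and $\mathbb E[w_k]=0$. Every action $u_k^i$ is square-integrable and uncorrelated with $w_k,\dots,w_{K-1}$.

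By induction, $x_k$ is also square-integrable and uncorrelated with $w_k,\dots,w_{K-1}$. When $x_0,w_0,\dots,w_{K-1}$ are independent, all square-integrable non-anticipative strategies are allowed. This lack of correlation is used tacitly in [1, (14c)].

*Remark 1.* Separating means from fluctuations in (1a) gives

$$\mathbb E[x_{k+1}]=\hat a_k\mathbb E[x_k]+\sum_j\hat b_k^j\mathbb E[u_k^j]+c_k,\qquad \tilde x_{k+1}=a_k\tilde x_k+\sum_jb_k^j\tilde u_k^j+\sigma_kw_k. \tag{2}$$

Likewise $\mathbb E[J^i]=\sum_{k=0}^K\ell_k^i$, where

$$\ell_k^i:=\tfrac12q_k^i\mathbb E[\tilde x_k^2]+\tfrac12\hat q_k^i\mathbb E[x_k]^2+\tfrac12\sum_j\big(r_k^{ij}\mathbb E[(\tilde u_k^j)^2]+\hat r_k^{ij}\mathbb E[u_k^j]^2\big), \tag{3}$$

and the sum over $j$ is absent for $k=K$.

The candidate equilibria are profiles $\phi$ of feedback laws

$$\phi_k^j(x):=\eta_k^j\tilde x+\delta_k^j\mathbb E[x]+\bar\delta_k^j. \tag{4}$$

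We write $(\mathsf u^i,\phi^{-i})$ for the play in which player $i$ uses $\mathsf u^i$ and each $j\ne i$ uses $u_k^j=\phi_k^j(x_k)$ along the resulting trajectory.

**Definition 1.** A profile $\phi$ is *admissible* if its play satisfies (1b) for all players. It is a *mean-field-type generalized Nash equilibrium* (MFTGNE) if, in addition,

$$\mathbb E[J^i(\phi)]\le\mathbb E[J^i(\mathsf u^i,\phi^{-i})]$$

for every $i$ and every $\mathsf u^i$ such that $(\mathsf u^i,\phi^{-i})$ satisfies the constraints of player $i$.

The opponents thus keep their feedback laws during a deviation. This is the meaning used in the proof in [1]; see [1, (14)] and Section V below. In [1] a deviation must also respect the opponents' constraints, so Definition 1 tests at least as many deviations.

## III. Main result

In this section, we state the theorem and prove it in two steps. The closed-loop coefficients of the profile (4) are

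$$\begin{gathered}\mathsf A_k:=a_k+\sum_jb_k^j\eta_k^j,\qquad \bar{\mathsf A}_k:=\hat a_k+\sum_j\hat b_k^j\delta_k^j,\qquad \mathsf C_k:=c_k+\sum_j\hat b_k^j\bar\delta_k^j,\\ \mathsf M_k^i:=\bar m_k^i+\sum_j\bar n_k^{ij}\delta_k^j,\qquad \mathsf P_k^i:=p_k^i+\sum_j\bar n_k^{ij}\bar\delta_k^j.\end{gathered} \tag{5}$$

By (2), the profile generates the trajectory

$$x_{k+1}^\star=\mathsf A_k\tilde x_k^\star+\bar{\mathsf A}_k\mathbb E[x_k^\star]+\mathsf C_k+\sigma_kw_k,\qquad x_0^\star=x_0. \tag{6}$$

Equations (6)–(9) are [1, (8)–(11) and (13)], written with the abbreviations (5).

**Theorem 1.** *Let Assumption 1 hold. Suppose that, for all $i\in\mathsf N$ and $k\in\mathsf K_l$, the gains in (4) and multipliers $\mu_k^i\in\mathbb R^{s_i}$ satisfy*

$$r_k^{ii}\eta_k^i+b_k^i\alpha_{k+1}^i\mathsf A_k=0, \tag{7a}$$

$$\hat r_k^{ii}\delta_k^i+\hat b_k^i\bar\alpha_{k+1}^i\bar{\mathsf A}_k=0, \tag{7b}$$

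$$\hat r_k^{ii}\bar\delta_k^i+\hat b_k^i\big(\bar\alpha_{k+1}^i\mathsf C_k+\beta_{k+1}^i\big)-(\mu_k^i)'\bar n_k^{ii}=0, \tag{7c}$$

*where $\alpha_K^i=q_K^i$, $\bar\alpha_K^i=\hat q_K^i$, $\beta_K^i=\gamma_K^i=0$ and*

$$\alpha_k^i=q_k^i+\sum_jr_k^{ij}(\eta_k^j)^2+\alpha_{k+1}^i\mathsf A_k^2, \tag{8a}$$

$$\bar\alpha_k^i=\hat q_k^i+\sum_j\hat r_k^{ij}(\delta_k^j)^2+\bar\alpha_{k+1}^i\bar{\mathsf A}_k^2, \tag{8b}$$

$$\beta_k^i=\sum_{j\ne i}\hat r_k^{ij}\delta_k^j\bar\delta_k^j+\bar{\mathsf A}_k\big(\bar\alpha_{k+1}^i(\mathsf C_k-\hat b_k^i\bar\delta_k^i)+\beta_{k+1}^i\big)-(\mu_k^i)'\mathsf M_k^i, \tag{8c}$$

$$\begin{aligned}\gamma_k^i={}&\gamma_{k+1}^i+\tfrac12\alpha_{k+1}^i\sigma_k^2\mathbb E[w_k^2]+\tfrac12\sum_{j\ne i}\hat r_k^{ij}(\bar\delta_k^j)^2+\tfrac12\bar\alpha_{k+1}^i\mathsf C_k(\mathsf C_k-\hat b_k^i\bar\delta_k^i)\\&+\beta_{k+1}^i\big(\mathsf C_k-\tfrac12\hat b_k^i\bar\delta_k^i\big)-(\mu_k^i)'\big(\mathsf P_k^i-\tfrac12\bar n_k^{ii}\bar\delta_k^i\big).\end{aligned} \tag{8d}$$

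*Suppose also that*

$$0\le\mathsf M_k^i\mathbb E[x_k^\star]+\mathsf P_k^i\ \perp\ \mu_k^i\ge0. \tag{9}$$

*Then $\phi$ is admissible, and*

$$\mathbb E[J^i(\phi)]=\tfrac12\alpha_0^i\mathbb E[\tilde x_0^2]+\tfrac12\bar\alpha_0^i\mathbb E[x_0]^2+\beta_0^i\mathbb E[x_0]+\gamma_0^i.$$

*If, moreover, for all $i$ and $k$,*

$$S_k^i:=r_k^{ii}+\alpha_{k+1}^i(b_k^i)^2\ge0,\qquad \bar S_k^i:=\hat r_k^{ii}+\bar\alpha_{k+1}^i(\hat b_k^i)^2\ge0, \tag{10}$$

*then $\phi$ is a MFTGNE.*

*Proof.* Fix a player $i$ and any strategy $\mathsf u^i$. Let $x_k$ be the state under $(\mathsf u^i,\phi^{-i})$, and put

$$v_k:=u_k^i-\phi_k^i(x_k),\qquad V_k:=\tfrac12\alpha_k^i\mathbb E[\tilde x_k^2]+\tfrac12\bar\alpha_k^i\mathbb E[x_k]^2+\beta_k^i\mathbb E[x_k]+\gamma_k^i.$$

**Step 1 – (One stage):** We claim that

$$\ell_k^i-(\mu_k^i)'g_k^i+V_{k+1}=V_k+\tfrac12S_k^i\mathbb E[\tilde v_k^2]+\tfrac12\bar S_k^i\mathbb E[v_k]^2. \tag{11}$$

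We drop the index $k$, write $+$ for $k+1$, and omit $i$ where it is clear. Let $\xi=\mathbb E[x]$ and $d=\mathbb E[v]$. Let $\epsilon_j$ be $1$ for $j=i$ and $0$ otherwise, so that $u^j=\phi^j(x)+\epsilon_jv$. By (2),

$$\tilde x_+=\mathsf A\tilde x+b^i\tilde v+\sigma w,\qquad \xi_+=\bar{\mathsf A}\xi+\mathsf C+\hat b^id.$$

Since $w$ is uncorrelated with $x$ and $v$, the left side of (11) equals

$$\begin{aligned}&\tfrac12\mathbb E\Big[q\tilde x^2+\sum_jr^{ij}(\eta^j\tilde x+\epsilon_j\tilde v)^2+\alpha_+(\mathsf A\tilde x+b^i\tilde v)^2+\alpha_+\sigma^2w^2\Big]\\&+\tfrac12\hat q\xi^2+\tfrac12\sum_j\hat r^{ij}(\delta^j\xi+\bar\delta^j+\epsilon_jd)^2+\tfrac12\bar\alpha_+\xi_+^2+\beta_+\xi_++\gamma_+-\mu'(\mathsf M\xi+\mathsf P+\bar n^{ii}d).\end{aligned}$$

This is a combination of nine monomials, whose coefficients are as follows.

| Monomial | Coefficient | Value |
|---|---|---|
| $\mathbb E[\tilde x\tilde v]$ | $r^{ii}\eta^i+b^i\alpha_+\mathsf A$ | $0$, by (7a) |
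| $\xi d$ | $\hat r^{ii}\delta^i+\hat b^i\bar\alpha_+\bar{\mathsf A}$ | $0$, by (7b) |
| $d$ | $\hat r^{ii}\bar\delta^i+\hat b^i(\bar\alpha_+\mathsf C+\beta_+)-\mu'\bar n^{ii}$ | $0$, by (7c) |
| $\frac12\mathbb E[\tilde v^2]$ | $r^{ii}+\alpha_+(b^i)^2$ | $S$ |
| $\frac12d^2$ | $\hat r^{ii}+\bar\alpha_+(\hat b^i)^2$ | $\bar S$ |
| $\frac12\mathbb E[\tilde x^2]$ | $q+\sum_jr^{ij}(\eta^j)^2+\alpha_+\mathsf A^2$ | $\alpha$, by (8a) |
| $\frac12\xi^2$ | $\hat q+\sum_j\hat r^{ij}(\delta^j)^2+\bar\alpha_+\bar{\mathsf A}^2$ | $\bar\alpha$, by (8b) |
| $\xi$ | $\sum_j\hat r^{ij}\delta^j\bar\delta^j+\bar{\mathsf A}(\bar\alpha_+\mathsf C+\beta_+)-\mu'\mathsf M$ | $\beta$ |
| $1$ | $\gamma_++\frac12\alpha_+\sigma^2\mathbb E[w^2]+\frac12\sum_j\hat r^{ij}(\bar\delta^j)^2+\frac12\bar\alpha_+\mathsf C^2+\beta_+\mathsf C-\mu'\mathsf P$ | $\gamma$ |

The eighth row is equation (8c) plus $\bar\delta^i$ times (7b). The ninth is (8d) plus $\frac12\bar\delta^i$ times (7c). This proves (11).

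**Step 2 – (Summation):** We add (11) over $k\in\mathsf K_l$ and use $V_K=\ell_K^i$ to obtain

$$\mathbb E[J^i(\mathsf u^i,\phi^{-i})]=V_0+\sum_{k\in\mathsf K_l}\Big((\mu_k^i)'g_k^i+\tfrac12S_k^i\mathbb E[\tilde v_k^2]+\tfrac12\bar S_k^i\mathbb E[v_k]^2\Big). \tag{12}$$

The number $V_0$ does not depend on $\mathsf u^i$. If player $i$ follows $\phi^i$, then $v_k=0$ and $g_k^i=\mathsf M_k^i\mathbb E[x_k^\star]+\mathsf P_k^i$. By (9), the player's constraints hold and the expected cost is $V_0$. Under (10), any strategy with $g_k^i\ge0$ for all $k$ makes every term of the sum non-negative, and so costs at least $V_0$. This holds for each $i$. ∎

*Remark 2 (Hypotheses).* The numbers $S_k^i,\bar S_k^i$ are called $A_k^i,D_k^i$ in [1], so (10) covers the hypothesis of [1, Remark 3]. Assumption 1 of [1] asks for

- (i) a non-empty feasible set,
- (ii) non-zero entries in $\bar n_k^{ii}$,
- (iii) $q_k^i,\hat q_k^i\ge0$ and $r_k^{ii},\hat r_k^{ii}>0$.

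We did not use (i) or (ii). If (iii) holds and $r_k^{ij},\hat r_k^{ij}\ge0$ for $j\ne i$, then backward induction in (8a) and (8b) gives $\alpha_k^i,\bar\alpha_k^i\ge0$, and (10) follows.

*Remark 3 (Source of the saving).* Equations (7) and (8) involve the system in which all $N$ feedback loops are closed. The proof in [1] opens the loop of player $i$, and its completions of squares and remainder calculations serve to close that loop again. In the variable $v_k$ the loop stays closed throughout.

*Remark 4 (Necessity of (10)).* Identity (12), which is [1, (19)], was derived without (9) or (10). Assume (7)–(9), and consider a deviation with $v_\tau=0$ for $\tau\ne k$.

- A zero-mean $v_k$ changes no constraint and changes the cost by $\frac12S_k^i\mathbb E[v_k^2]$. Hence $S_k^i\ge0$ is necessary for equilibrium whenever a non-constant action is available at stage $k$.
- If all constraints of player $i$ hold strictly under $\phi$, then that player's multipliers vanish. A small constant $v_k$ is feasible and changes the cost by $\frac12\bar S_k^iv_k^2$. Hence $\bar S_k^i\ge0$ is necessary in this case.

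For related conditions with one player and no constraints, see [13].

## IV. Solvability

In this section, we recover the reduction to a linear complementarity problem in [1, Theorem 2], which follows the approach of [14]. Define the $N\times N$ matrices

$$[\Lambda_k]_{ij}:=r_k^{ii}\mathbf 1_{\{i=j\}}+b_k^i\alpha_{k+1}^ib_k^j,\qquad [\bar\Lambda_k]_{ij}:=\hat r_k^{ii}\mathbf 1_{\{i=j\}}+\hat b_k^i\bar\alpha_{k+1}^i\hat b_k^j.$$

At stage $k$, (7a) is a linear system for $(\eta_k^j)_j$ with matrix $\Lambda_k$. Similarly, (7b) and (7c) are systems for $(\delta_k^j)_j$ and $(\bar\delta_k^j)_j$ with matrix $\bar\Lambda_k$.

**Assumption 2.** The matrices $\Lambda_k,\bar\Lambda_k$ met in solving (7a), (7b), (8a) and (8b) backward in time are invertible.

The sequences $\eta,\delta,\alpha,\bar\alpha$, and therefore condition (10), are then determined by the data. Let $\boldsymbol\mu$ stack all the multipliers.

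**Theorem 2.** *Let Assumptions 1 and 2 and condition (10) hold. For each $\boldsymbol\mu$, equations (7) and (8) determine a unique profile $\phi_{\boldsymbol\mu}$. Its stacked constraint values are $\mathbf M\boldsymbol\mu+\mathbf Q$, where $\mathbf M$ and $\mathbf Q$ do not depend on $\boldsymbol\mu$. If $\boldsymbol\mu\ge0$ and $\mathbf M\boldsymbol\mu+\mathbf Q\ge0$, then $\phi_{\boldsymbol\mu}$ is admissible, and no deviation allowed by Definition 1 lowers a player's expected cost by more than $\boldsymbol\mu'(\mathbf M\boldsymbol\mu+\mathbf Q)$. In particular, every solution of*

$$0\le\mathbf M\boldsymbol\mu+\mathbf Q\ \perp\ \boldsymbol\mu\ge0$$

*gives a MFTGNE.*

*Proof.* Backward induction in (7c) and (8c) determines $\bar\delta_k^i$ and $\beta_k^i$ as affine functions of $\boldsymbol\mu$. By (5) and (6), $\mathbb E[x_k^\star]$ and $g_k^{i\star}:=\mathsf M_k^i\mathbb E[x_k^\star]+\mathsf P_k^i$ are affine as well, which defines $\mathbf M$ and $\mathbf Q$.

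Now let $\boldsymbol\mu\ge0$ and $\mathbf M\boldsymbol\mu+\mathbf Q\ge0$. The second inequality is admissibility. By (12), player $i$ pays $V_0+\sum_k(\mu_k^i)'g_k^{i\star}$ under $\phi_{\boldsymbol\mu}$, and at least $V_0$ after an allowed deviation. The sums $\sum_k(\mu_k^i)'g_k^{i\star}$ are non-negative, and their total over $i$ is $\boldsymbol\mu'(\mathbf M\boldsymbol\mu+\mathbf Q)$. ∎

## V. Numerical illustration

We consider a noiseless game with $N=K=2$, $x_0=1$ and a parameter $\theta\in\{-8,4\}$. Superscripts on $u$ are player indices. The dynamics and costs are

$$x_1=x_0+u_0^1,\qquad x_2=x_1+u_1^2,$$

$$2J^1=(u_0^1)^2+(u_1^1)^2+\theta(u_1^2)^2,\qquad 2J^2=(u_0^2)^2+(u_1^2)^2+(x_2)^2,$$

and the constraints are $\mathbb E[u_k^i]+3\ge0$. Items (i)–(iii) of Remark 2 hold for both values of $\theta$. Equations (7) and (8) are solved with $\mu,\bar\delta,\beta,\gamma$ all zero, $\eta=\delta$, $\alpha=\bar\alpha$, and

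$$\delta_1^1=\delta_0^2=0,\qquad \delta_1^2=-\tfrac12,\qquad \bar\alpha_1^1=\tfrac\theta4,\qquad \delta_0^1=-\tfrac{\theta}{4+\theta}.$$

In particular $S_0^1=\bar S_0^1=1+\theta/4$.

For $\theta=-8$, the profile plays $u_0^1=-2$ and $u_1^2=\frac12$. Condition (9) holds, so every printed hypothesis of [1, Theorem 1] is met, and $J^1=1$. If player 1 plays zero at both stages, then $u_1^2=-\frac12$, all constraints still hold, and $J^1=-1$. The profile is therefore not an equilibrium. The loss of optimality agrees with (12), since $\bar S_0^1=-1$ and $v_0=2$. The same deviation also gives $J^1=-1$ if $u_1^2$ is frozen at $\frac12$.

For $\theta=4$, all weights are non-negative, and the profile plays $u_0^1=-\frac12$ and $u_1^2=-\frac14$. It is a MFTGNE by Theorem 1. Indeed, against the feedback law of player 2,

$$J^1=\tfrac14+\big(u_0^1+\tfrac12\big)^2+\tfrac12(u_1^1)^2,$$

as (12) predicts. If $u_1^2$ were frozen at $-\frac14$, playing zero would give $J^1=\frac18<\frac14$. The feedback interpretation in Definition 1 is thus needed even when all weights are non-negative.

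## VI. Conclusion

We have proved the equilibrium theorem of [1], including its cost formula, from a single one-stage identity. Apart from the equations of the theorem, the proof needs only uncorrelated noise and, for the equilibrium property, the sign condition (10). That condition is weaker than the one used in the original proof and cannot be omitted. When the stage matrices are invertible, the same identity bounds a player's gain from deviating by the complementarity gap of any feasible multiplier vector.
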